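# The price of planarity in binary lossy compression and channel coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compound LDGM/LDPC codes reach the rate-distortion bound of the binary symmetric source with a bounded number of graph nodes per source bit. We determine the cost of approaching this bound when the graph must be planar. For fixed distortion and bounded degree, the least number of nodes per bit needed to come within $\epsilon$ of the bound under minimum-distance encoding is $\Theta(\log^{4/3}(1/\epsilon))$. If the graph must be a square grid, the least area per bit is $\Theta(\log^{3/2}(1/\epsilon))$. The lower bounds allow arbitrary nonlinear constraints and hidden binary variables, and the upper bounds are attained by linear codes. The same two laws hold for codes within $\epsilon$ of the capacity of the binary symmetric channel whose bit error probability under optimal decoding is at most $\epsilon$.

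## I. Introduction

A basic question about codes on graphs is how large the graph must be for the code to operate within $\epsilon$ of a Shannon limit. For low-density parity check (LDPC) codes without hidden variables, the number of edges per bit grows at least like $\log(1/\epsilon)$ [1]. For lossy compression, Martinian and Wainwright [2] showed that low-density generator matrix (LDGM) codes approach the rate-distortion bound quickly as the degree grows, although a gap remains at every finite degree [3], [4]. Constrained hidden variables remove this obstruction. The compound LDGM/LDPC construction reaches the Shannon limits with a bounded number of nodes and edges per bit [2], [5], as do related codes for the erasure channel [6]. These constructions are wired at random. They do not tell us what is possible in the plane, where each crossing of two wires also has to be counted.

Restricted graph topologies have mostly been studied through minimum distance. Cut-set arguments [7], [8] limit the distance of codes on graphs with small separators, and specific bounds are known for planar Tanner graphs [9] and two-dimensional lattices [10]. Another line of work bounds the area and running time of decoding circuits in terms of the error probability [11], [12]. To our knowledge, the size of a planar graph with hidden variables has not been determined as a function of the gap to either Shannon limit. The direct construction, which takes a good code of length $\mathrm{poly}(1/\epsilon)$ and pays for its crossings, only gives a bound of $\mathrm{poly}(1/\epsilon)$ nodes per bit.

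Section II states matching upper and lower bounds and proves the lower bounds. Section III constructs the codes and transfers the results to channel coding. Section IV lists open questions.

Several ideas are borrowed from other areas. We compare the random fluctuation inside a region with the length of its boundary, as in the Imry–Ma argument for random field magnets [13]. In a square grid, the extreme ratio of these two quantities has order $\log^{3/4}$ of the side length. This was discovered for matching problems by Shor [14] and Leighton and Shor [15] (see also Talagrand [16]), and was established for the random field Ising model by Ding and Wirth [17]. We quote the upper bound from [17] and adapt the multiscale curves of these works to non-uniform point sets. Our use of disk packings follows the separator theory of [18]. The new steps are the passage between coding performance and cut inequalities, the summation over scales for an arbitrary planar graph, and a construction that matches the resulting exponent $4/3$.

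**Notation:** Logarithms are to base two. We write $h$ for the binary entropy function, $H$ for entropy, $\mathrm{KL}$ for relative entropy and $d$ for Hamming distance. We fix $D\in(0,\frac12)$ and an integer $\Delta\ge4$. The symbol $q$ denotes the $\mathrm{Ber}(D)$ distribution and its products, and $\lambda=\log\frac{1-D}{D}$. Positive constants $c,C$ depend only on $D$ and $\Delta$ and may change between occurrences. Throughout, $\epsilon>0$ is sufficiently small in terms of $D$ and $\Delta$.

## II. Bounds on planar constructions

### A. Graphical realizations and lossy compression

We use Forney's normal form [7]. A *realization* of length $n$ is a finite loopless multigraph $\Gamma=(V,E)$ with the following data:

- each edge carries a hidden bit;
- each of the $n$ code bits is attached to one vertex;
- each vertex has a constraint, which is an arbitrary set of permitted values for the bits that it sees.

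The code $\mathcal C\subseteq\{0,1\}^n$ consists of the words that extend to an assignment satisfying every constraint. The realization is *linear* if all constraints are systems of parity checks. It has *degree* $\Delta$ if each vertex has at most $\Delta$ edges and at most one code bit. For $S\subseteq V$, we write $\partial S$ for the set of edges leaving $S$.

A factor graph with binary variables becomes a realization when its variable nodes are read as equality constraints. Equality and parity nodes of high degree can be split into nodes of degree three without creating crossings, so LDGM, LDPC and compound codes are all covered. A crossing of two wires is a linear constraint of degree four. Thus $|V|$ in a planar realization counts nodes and crossings together.

In a *grid realization*, $\Gamma$ is the $s\times s$ grid graph, and the code bits are attached to distinct vertices at arbitrary positions. Unused edges are constrained to zero, and $|V|=s^2$ is the area.

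Let $X$ be uniform on $\{0,1\}^n$. We call $\mathcal C$ an *$\epsilon$-good source code* if
$$
\tfrac1n\log|\mathcal C|\le 1-h(D)+\epsilon,\qquad \tfrac1n\mathbb E\,d(X,\mathcal C)\le D+\epsilon .
$$
We call it an *$\epsilon$-good channel code* if $\frac1n\log|\mathcal C|\ge1-h(D)-\epsilon$ and optimal bitwise decoding of a uniform codeword sent over the $\mathrm{BSC}(D)$ has average bit error probability at most $\epsilon$.

### B. Theoretical results

**Theorem 1.**

(a) Every planar realization of degree $\Delta$ of an $\epsilon$-good source code has $|V|\ge c\,n\log^{4/3}(1/\epsilon)$.

(b) Some $\epsilon$-good source code has a linear planar realization of degree four with $|V|\le C\,n\log^{4/3}(1/\epsilon)$.

**Theorem 2.**

(a) Every grid realization of an $\epsilon$-good source code has area at least $c\,n\log^{3/2}(1/\epsilon)$.

(b) Some $\epsilon$-good source code has a linear grid realization of area at most $C\,n\log^{3/2}(1/\epsilon)$.

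**Corollary 1.** Theorems 1 and 2 also hold for $\epsilon$-good channel codes.

The following informal calculation explains the exponents. Put $T=\log(1/\epsilon)$. The information content of the quantization noise on $m$ bits fluctuates by about $\sqrt m$, and the edges leaving the region must carry this fluctuation. About $T$ length scales are relevant.

Suppose that one grid of wires serves $\tau$ of these scales. It needs about $T$ nodes per bit to accommodate fluctuations of probability $\epsilon$, and about $\tau^{3/2}$ to accommodate regions with irregular boundaries. A single grid has $\tau=T$ and costs $T^{3/2}$. A planar graph can nest $T/\tau$ grids, at a total cost of $(T/\tau)(T+\tau^{3/2})$. This is smallest when $\tau$ has order $T^{2/3}$, where it has order $T^{4/3}$.

Our method also shows that the finite-degree optimality of the compound construction requires a form of expansion.

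**Proposition 1.** In any realization of an $\epsilon$-good source code, planar or not, at least $cn$ edges must be deleted to leave components with at most $\log(1/\epsilon)$ code bits each.

For example, for fixed $k$, subgraphs of $\mathbb Z^k$ can be cut into bounded pieces by deleting an arbitrarily small fraction of their edges. Realizations on such graphs with $|V|=O(n)$ therefore cannot reach the rate-distortion bound.

### C. Proof of Theorem 1(a)

Put
$$
r=\epsilon^{-1/10},\qquad T=\lfloor \tfrac1{50}\log r\rfloor .
$$
Taking disjoint copies of a realization preserves $\epsilon$-goodness and the ratio $|V|/n$, so we assume $n>r$. The first three lemmas use neither planarity nor the degree bound.

Let $Y$ be the lexicographically first codeword nearest to $X$, and let $Z=X\oplus Y$. Let $Z',Z''\sim q$ be independent of each other and of $X$. Define
$$
\kappa_i=\epsilon+\mathbb E[-\log q(Z_i)]-H(Z_i\mid Y,Z_1,\dots,Z_{i-1})\ \ge\ \epsilon,
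$$
and let $\kappa(U)=\sum_{i\in U}\kappa_i$. The first lemma is a form of the known fact that good source codes imitate the test channel [19].

**Lemma 1.** We have $\kappa([n])\le(2+\lambda)\epsilon n$. For every $U\subseteq[n]$, the relative entropy of $(Y,Z_U)$ with respect to $(Y,Z'_U)$ is at most $\kappa(U)$.

*Proof.* Since $Y$ is a function of $X$, we have $H(Z\mid Y)=n-H(Y)\ge n(h(D)-\epsilon)$. The distortion constraint gives $\mathbb E[-\log q(Z)]\le n(h(D)+\lambda\epsilon)$. The chain rule now proves the first claim.

The relative entropy in the second claim equals $\mathbb E[-\log q(Z_U)]-H(Z_U\mid Y)$. The bound follows by expanding this with the chain rule and using that conditioning reduces entropy. ∎

Call $U$ *light* if $\kappa(U)\le\epsilon r$, and *heavy* otherwise. A vertex set is light or heavy according to its set of code bits. We will use three consequences of Lemma 1:

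- A light set has at most $r$ code bits.
- For light $U$, Pinsker's inequality bounds the total variation distance between $(Y,Z_U)$ and $(Y,Z'_U)$ by $r^{-4}$.
- A family of disjoint heavy sets has at most $Cn/r$ members.

Let $\xi_i=Z'_i-Z''_i\in\{-1,0,1\}$, and let $\xi(S)$ be the sum of $\xi_i$ over the code bits of $S$. The next lemma turns goodness of the code into a property of the graph.

**Lemma 2.** Let $\mathcal F$ be a family of vertex sets whose code bits all lie in one light set $U$. With probability at least $1-6r^{-4}$,
$$
\lambda\,\xi(S)\le|\partial S|+2\log(|\mathcal F|r^4)\qquad\text{for all }S\in\mathcal F .
$$

*Proof.* Fix $S\in\mathcal F$, with $m$ code bits. For $s\in\{0,1\}^{\partial S}$, let $\mathcal C_s\subseteq\{0,1\}^m$ be the set of words allowed by the constraints in $S$ when $\partial S$ carries $s$.

Suppose that a valid assignment for $Y$ has the value $s$ on $\partial S$. Replacing $Y_S$ by any word of $\mathcal C_s$ gives a codeword. Hence $Y_S$ is the lexicographically first word of $\mathcal C_s$ nearest to $X_S$. It follows that the law $p$ of $(Y_S,Z_S)$ is supported on at most $2^{m+|\partial S|}$ points. Also $p\le2^{-m}$ pointwise, because $X_S$ is uniform.

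Let $p'(y,z)=\mathbb P(Y_S=y)q(z)$, and put
$$
K_S=-\log p'-m,\qquad t=\log(|\mathcal F|r^4).
$$
On $\{K_S<-t\}$ we have $p\le2^{-t}p'$. Together with the bound on the support, this gives
$$
p(K_S<-t)\le2^{-t},\qquad p'\big(p>0,\ K_S>|\partial S|+t\big)\le2^{-t}.
$$

Consider the event that $p=0$ or $K_S<-t$ for some $S\in\mathcal F$. It has probability at most $r^{-4}$ under $(Y,Z_U)$, and hence at most $2r^{-4}$ under $(Y,Z'_U)$. Therefore, with probability at least $1-3r^{-4}$,
$$
-t\le K_S(Y_S,Z'_S)\le|\partial S|+t\qquad\text{for all }S\in\mathcal F .
$$
The same holds for $Z''$. Finally, $K_S(Y_S,Z'_S)-K_S(Y_S,Z''_S)=\lambda\xi(S)$. ∎

**Lemma 3.** There is a constant $C_1$ such that every light vertex set $S$ with $m\ge C_1\log r$ code bits has $|\partial S|\ge c\sqrt{m\log r}$.

*Proof.* We have $m\le r$. The method of types gives
$$
\mathbb P(\mathrm{Bin}(m,D)=k)\ge(m+1)^{-1}2^{-C(k-mD)^2/m},\qquad 0\le k\le m.
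$$
For a small constant $c_1$, this is at least $r^{-3/2}$ whenever $|k-mD|\le c_1\sqrt{m\log r}$. If $C_1$ is large, that range lies in $[0,m]$.

Hence $\xi(S)\ge c_1\sqrt{m\log r}$ with probability at least $r^{-3}>6r^{-4}$. Lemma 2 with $\mathcal F=\{S\}$ yields
$$
|\partial S|\ge\lambda c_1\sqrt{m\log r}-8\log r,
$$
which suffices when $C_1$ is large. ∎

We now use planarity. By Koebe's theorem [20], there are closed disks $B_v$, $v\in V$, with disjoint interiors, such that adjacent vertices have tangent disks. Let $a_v$ be the radius of $B_v$. We place each vertex and its code bit at the center of its disk.

For a region $\Omega\subseteq\mathbb R^2$, let $S(\Omega)$ be its set of vertices and $\mu(\Omega)$ its number of code bits. We write $\xi(\Omega)=\xi(S(\Omega))$ and call $\Omega$ light if $S(\Omega)$ is light. The segment joining adjacent centers lies in the union of their two disks, so
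$$
|\partial S(\Omega)|\le\Delta\cdot\#\{v: B_v\text{ meets the boundary of }\Omega\}. \tag{1}
$$

Squares are axis-parallel and half-open. We write $\ell(Q)$ for the side of $Q$ and $\alpha Q$ for its concentric dilate. Let $\mathcal D_\tau(Q)$ be the partition of $Q$ into $4^\tau$ equal squares. Define
$$
\psi=\sum_v\frac{\mathbf 1_{B_v}}{a_v},\qquad b(Q)=\frac1{\ell(Q)}\int_{7Q}\psi,\qquad g_\tau(Q)=2^{-\tau}\sum_{Q'\in\mathcal D_\tau(Q)}\sqrt{\mu(Q')}.
$$
Then $\int\psi^2=\pi|V|$. By Cauchy–Schwarz, $g_\tau(Q)\le\sqrt{\mu(Q)}$, with equality when the code bits are spread evenly over $\mathcal D_\tau(Q)$.

The quantity $b(Q)$ bounds the cost of a random cut near $Q$. At most 16 disks of radius greater than $\ell(Q)$ meet the closure of $3Q$, since each contains a disk of radius $\ell(Q)$ within the closure of $7Q$. Every other disk meeting the closure of $3Q$ contributes $\pi a_v/\ell(Q)$ to $b(Q)$.

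Consequently, suppose that the boundary of a random region $\Omega\subseteq3Q$ meets each disk of radius $a\le\ell(Q)$ with probability at most $Ca/\ell(Q)$. Then (1) gives
$$
\mathbb E|\partial S(\Omega)|\le C\,(b(Q)+1). \tag{2}
$$

**Lemma 4.** Suppose that $3Q$ is light, $\tau\ge0$ is an integer, and $\mu(Q)\ge\max\{4^\tau,\log^2r\}$. Then
$$
\text{(i)}\ \ b(Q)\ge c\sqrt{\mu(Q)\log r},\qquad\qquad\text{(ii)}\ \ b(Q)\ge c\,\tau^{3/4}g_\tau(Q).
$$

*Proof.* For (i), apply (2) and Lemma 3 to $\Omega=\alpha Q$, with $\alpha$ uniform on $[1,3]$.

Part (ii) follows from (i) for bounded $\tau$, so assume that $\tau$ is large. Rescale so that $Q=[0,1)^2$, and put $J=\lfloor\tau/4\rfloor$ and $\theta=J^{-1/2}$. We will build a region with a short boundary on which $\xi$ has a large sum.

*The curves.* For $0\le j<J$, divide $[0,1)$ into $8^j$ equal intervals, said to have level $j$. For each such interval $I$, let $\phi_I(x)=\theta\,\mathrm{dist}(x,\mathbb R\setminus I)$. Given signs $\sigma=(\sigma_I)$, define
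$$
\gamma_j=\tfrac12+\sum_{\mathrm{level}(I)<j}\sigma_I\phi_I,\qquad \Omega_\sigma=\{(x,y)\in Q: y<\gamma_J(x)\}.
$$
The derivatives $\phi_I'$ are orthogonal, so $\int(\gamma_J')^2=\theta^2J=1$. Thus the boundary of $\Omega_\sigma$ is a closed curve of length at most 5.

For $I$ of level $j$ with midpoint $x_I$, define the test region
$$
\Theta_I=\{(x,y): |x-x_I|\le|I|/4,\ \ |y-\gamma_j(x)|\le\theta|I|/8\}.
$$
This is a parallelogram in $Q$ of area $\theta|I|^2/8$, whose slope is at most $\sqrt J$ in absolute value. It depends only on the signs of earlier levels.

Over the middle half of $I$ we have $\phi_I\ge\theta|I|/4$. The final curve and all test regions of later levels lie within vertical distance $\sum_{i>j}\theta8^{-i}/2=\theta|I|/14$ of $\gamma_{j+1}$. Since $\frac14-\frac18>\frac1{14}$, the test regions are pairwise disjoint. For the same reason, $\Theta_I$ lies inside $\Omega_\sigma$ if $\sigma_I=1$ and outside it if $\sigma_I=-1$.

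*The choice of signs.* Let $u$ be uniform on $[-1,1)^2$ and independent of $\xi$. Proceeding level by level, let $\sigma_I$ be the sign of $\xi(\Theta_I+u)$, with ties broken by a fair coin.

Each step examines only variables $\xi_i$ that have not been examined before, and these are independent and symmetric. Hence $\sigma$ is uniform and independent of $u$. Since $\Omega_\sigma+u\subseteq3Q$ is an independent random translate of a region with boundary length at most 5, inequality (2) applies to it.

The region $\Theta_I+u$ contributes the positive part of $\xi(\Theta_I+u)$ to $\xi(\Omega_\sigma+u)$. By comparison of second and fourth moments, the positive part of a sum of $m$ copies of $\xi_i$ has mean at least $c\sqrt m$. Variables that are never examined have conditional mean zero. Therefore
$$
\mathbb E\,\xi(\Omega_\sigma+u)\ge c\sum_I\mathbb E\sqrt{\mu(\Theta_I+u)}. \tag{3}
$$

*The gain.* Let $f=\sum_{Q'\in\mathcal D_\tau(Q)}4^\tau\mu(Q')\mathbf 1_{Q'}$, so that $\int\sqrt f=g_\tau(Q)$. Let $\Theta_I'$ be $\Theta_I$ shrunk by a factor of two about its center.

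For large $\tau$ we have $2^{-\tau}(1+\sqrt J)\le\theta8^{-J}/16$. Thus every square of $\mathcal D_\tau(Q)$ that meets $\Theta'_I+u$ lies in $\Theta_I+u$. By Cauchy–Schwarz,
$$
\sqrt{\mu(\Theta_I+u)}\ge\Big(\int_{\Theta_I'+u}f\Big)^{1/2}\ge|\Theta_I'|^{-1/2}\int_{\Theta_I'+u}\sqrt f .
$$
For each $w\in Q$, the point $w+u$ is uniform on a square of area 4 that contains $Q$. For fixed $\sigma$, the right side therefore has mean
$$
\tfrac14|\Theta'_I|^{1/2}g_\tau(Q)=c\sqrt\theta\,|I|\,g_\tau(Q).
$$
Summing over $I$ shows that the right side of (3) is at least $cJ^{3/4}g_\tau(Q)$.

For fixed $u$, the sets $S(\Omega_\sigma+u)$ form a family of size at most $2^{2^\tau}$ inside the light set $3Q$. Apply Lemma 2 to this family, using $\xi(S)\le r$ on the exceptional event. Averaging over $u$ and using (2), we obtain
$$
c\,\tau^{3/4}g_\tau(Q)\le C\big(b(Q)+2^\tau+\log r\big).
$$
By (i), $2^\tau+\log r\le2\sqrt{\mu(Q)}\le Cb(Q)$. This proves (ii). ∎

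The disks may have very different sizes, so we must check that Lemma 4 applies to enough squares.

**Lemma 5.** If $|V|\le n\log^2r$, there is a family $\mathcal M$ of at most $nr^{-1/5}$ disjoint squares such that $3Q$ is light for every $Q\in\mathcal M$ and $\sum_{Q\in\mathcal M}\mu(Q)\ge n/2$.

*Proof.* For code bit $i$, let $\rho_i$ be the least radius for which the closed $\ell_\infty$ ball around it is heavy. This exists because $n>r$, and it is zero for at most $Cn/r$ bits.

Take a square grid of mesh at least $32\max_i\rho_i$, shift it uniformly at random, and subdivide it dyadically. When $\rho_i>0$, let $Q_i$ be the dyadic square containing bit $i$ whose side lies in $(\rho_i/8,\rho_i/4]$. Then $3Q_i$ is light.

Call such a bit *covered* if the seventh ancestor of $Q_i$ is heavy. That ancestor contains the ball of radius $\rho_i$ with probability at least $(7/8)^2$. So the expected number of bits that are not covered is at most $n/4$.

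For a dyadic square $Q$, let $\chi(Q)$ count the disks of radius at most $\ell(Q)$ that meet its boundary. A disk of radius $a$ meets the grid lines of mesh $\ell\ge a$ with probability at most $4a/\ell$, and it meets at most 16 closed squares of that grid. Hence $\mathbb E\sum_Q\chi(Q)\le C|V|$. By Markov's inequality, we can fix a shift for which at least $n/2$ bits are covered and
$$
\sum_Q\chi(Q)\le C|V|. \tag{4}
$$

Call a heavy dyadic square a *fork* if its code bits do not all lie in one child, and let $N$ be the number of forks. For covered $i$, the smallest heavy ancestor of $Q_i$ is a fork. Thus the covered bits give at most $4^8N$ distinct squares $Q_i$. We take $\mathcal M$ to be the maximal ones. It remains to bound $N$.

The forks form a forest under inclusion. Its leaves are disjoint and heavy, so there are at most $Cn/r$ of them. The forest therefore splits into at most $Cn/r$ chains in which every member but the last has exactly one child in the forest.

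Put $k=\lceil\sqrt r\rceil$. Cut each chain into runs $Q^1\supset\dots\supset Q^{2k}$ of consecutive forks, leaving fewer than $2k$ forks unused. The rings $Q^1\setminus Q^{2k}$ of different runs are disjoint, so at most $Cn/r$ of them are heavy.

In a run with a light ring, each set $Q^j\setminus Q^{j+k}$ with $1\le j\le k$ is light and contains at least $k$ code bits. Lemma 3 and (1) give
$$
\chi(Q^j)+\chi(Q^{j+k})\ge c\sqrt{k\log r}-32\ge\sqrt k .
$$
By (4), there are at most $C|V|k^{-3/2}$ such runs. Altogether,
$$
N\le Ck\big(|V|k^{-3/2}+n/r\big)\le Cnr^{-1/4}\log^2r,
$$
which proves the lemma. ∎

We can now finish the proof of Theorem 1(a). We may assume $|V|\le n\log^2r$, since otherwise the claim holds.

Consider the dyadic descendants of the squares of $\mathcal M$ at depths $0,\dots,T-1$. Call such a square $Q$ *usable* if $\mu(Q)\ge r^{1/10}$. Lemma 4 applies to usable squares for all $\tau\le T$. At each depth, the other squares contain at most $nr^{-1/5}4^Tr^{1/10}\le n/4$ bits. Hence
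$$
\sum_{Q\text{ usable}}\mu(Q)\ge Tn/4. \tag{5}
$$

For a usable square $Q$ of depth $j$, let $\tau(Q)$ be the least $\tau\in\{1,2,4,\dots\}$ such that $j+\tau\ge T$ or $g_\tau(Q)\le\frac12\sqrt{\mu(Q)}$. Apply Lemma 4(i), and also Lemma 4(ii) with $\tau(Q)/2$ when $\tau(Q)\ge2$. This gives
$$
b(Q)\ge c\,W_{\tau(Q)}\sqrt{\mu(Q)},\qquad\text{where } W_\tau=\max\{T^{1/2},\tau^{3/4}\}. \tag{6}
$$

Fix $\tau$ and a residue class modulo $\tau$. Let $\mathcal A$ consist of the usable squares with $\tau(Q)=\tau$ whose depth is in this class. Put
$$
\omega(Q)=\ell(Q)\sqrt{\mu(Q)},\qquad \Sigma=\sum_{Q\in\mathcal A}\mu(Q).
$$
By Cauchy–Schwarz, the sum of $\omega$ over disjoint subsquares of a square is at most the value of $\omega$ on that square.

If $Q\in\mathcal A$ strictly contains members of $\mathcal A$, they lie at least $\tau$ levels deeper. The maximal ones therefore have total $\omega$ at most $\ell(Q)g_\tau(Q)\le\omega(Q)/2$. Iterating, we find
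$$
\sum_{Q'\in\mathcal A,\ Q'\subsetneq Q}\omega(Q')\le\omega(Q).
$$
It follows that the function $\Phi=\sum_{Q\in\mathcal A}\sqrt{\mu(Q)}\,\mathbf 1_Q/\ell(Q)$ satisfies
$$
\int\Phi^2=\Sigma+2\sum_{Q\in\mathcal A}\frac{\sqrt{\mu(Q)}}{\ell(Q)}\sum_{Q'\in\mathcal A,\ Q'\subsetneq Q}\omega(Q')\le3\Sigma .
$$

Let $M\psi(x)$ be the supremum of the averages of $\psi$ over squares containing $x$. The Hardy–Littlewood maximal inequality gives $\int(M\psi)^2\le C\int\psi^2\le C|V|$. On any square $Q$ we have $M\psi\ge b(Q)/(49\ell(Q))$. Using (6) and Cauchy–Schwarz,
$$
cW_\tau\Sigma\le\int\Phi\,M\psi\le C\sqrt{\Sigma|V|},
$$
so $\Sigma\le C|V|/W_\tau^2$.

We sum this bound over the $\tau$ residue classes and then over $\tau$. By (5),
$$
\frac{Tn}4\le C|V|\sum_{\tau\in\{1,2,4,\dots\}}\frac{\tau}{\max\{T,\tau^{3/2}\}}\le C|V|\,T^{-1/3}.
$$
The last step holds because the terms decay geometrically on both sides of $\tau=T^{2/3}$. Hence $|V|\ge cnT^{4/3}$. ∎

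### D. Proof of Theorem 2(a)

By arranging copies of the realization in a square array, we may assume $s\ge r$ and $n>r$. We may also assume $s^2\le n\log^2r$. Use the disks of radius $\frac12$ centered at the grid points. Then $\psi\le2$ almost everywhere, so $b(Q)\le98\,\ell(Q)$.

Tile the plane by squares of side $8^T$. At most $2s^2/64^T$ tiles meet the grid. At most $Cn/r$ tiles $Q$ have $3Q$ heavy, and these contain at most $Cn64^T/r\le n/2$ code bits. So there is a tile $Q_0$ with $3Q_0$ light whose density $f_0=\mu(Q_0)/\ell(Q_0)^2$ is at least $n/(4s^2)$.

For $1\le k\le k^*=\lfloor\log T\rfloor$, put $\tau_k=\lfloor T2^{-k}\rfloor$. Let $Q_k$ be a densest square of $\mathcal D_{\tau_k}(Q_{k-1})$, and let $f_k$ be its density. Then $f_0\le f_k\le1$ and $\ell(Q_k)\ge4^T$, so Lemma 4 applies to each of these squares. By the choice of $Q_k$,
$$
g_{\tau_k}(Q_{k-1})\ge\ell(Q_{k-1})\,f_{k-1}/\sqrt{f_k}.
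$$
Lemma 4(ii) now gives $f_{k-1}\le C\tau_k^{-3/4}\sqrt{f_k}$.

With $u_k=T^{3/2}f_k$, this implies $u_{k-1}\le C2^k\sqrt{u_k}$. Therefore
$$
u_0\le\big(T^{3/2}\big)^{2^{-k^*}}\prod_{k=1}^{k^*}(C2^k)^{2^{1-k}} .
$$
The right side is bounded by a constant. Thus $n/(4s^2)\le f_0\le CT^{-3/2}$, as required. ∎

### E. Proof of Proposition 1

Again assume $n>r$. Each component left after the deletion has at most $10\log r$ code bits. Group the components into sets containing between $C_1\log r$ and $(C_1+10)\log r$ code bits, with at most one smaller set left over.

There are at least $cn/\log r$ groups, and at most $Cn/r$ of them are heavy. By Lemma 3, each light group has at least $c\log r$ boundary edges, all of which were deleted. Each edge is counted at most twice, so at least $cn$ edges were deleted. ∎

## III. Hierarchical constructions

### A. A second moment bound

We first show that cut inequalities like those of Lemma 2 are also sufficient for good codes to exist. Let $G$ be a connected graph carrying $n$ code bits, any number of which may share a vertex. Each edge $e$ has an even width $k_e$ and stands for $k_e$ parallel edges. We write $k(F)=\sum_{e\in F}k_e$.

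Let $Z'_i\sim\mathrm{Ber}(D)$ and $\beta_i\sim\mathrm{Ber}(h(D))$ be independent, and put
$$
\zeta_i=-\log q(Z'_i)-\beta_i .
$$
These variables are independent, bounded and centered. As before, $\zeta(S)$ and $\beta(S)$ denote sums over the code bits of $S$.

**Lemma 6.** Suppose that

(a) $\sum_e2^{-k_e/4}\le1$, and

(b) there is a vertex $o$ such that, with probability at least $3/4$, every vertex set $S\not\ni o$ satisfies $|\zeta(S)|\le k(\partial S)/4$.

Then $G$ carries a linear realization of a $Cn^{-1/4}$-good source code.

As in [2], the proof combines a second moment bound with concentration. The second moment is bounded by an Ising partition function on $G$, as in the analysis of random tensor networks [21].

*Proof.* By Chebyshev's inequality, with probability at least $1/2$, the event in (b) holds and the three quantities $\zeta(V)$, $\sum_iZ_i'-nD$ and $\beta(V)-nh(D)$ are at most $C\sqrt n$ in absolute value. Fix $\beta$ so that the set $\mathcal T$ of values of $Z'$ with these properties has $q(\mathcal T)\ge1/2$. On $\mathcal T$, passing to the complement when $o\in S$, we have
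$$
-\zeta(S)\le k(\partial S)/4+C\sqrt n\qquad\text{for every }S\subseteq V. \tag{7}
$$

At each vertex $v$, impose
$$
t_v=\beta(\{v\})+\tfrac12\sum_{e\ni v}k_e
$$
independent, uniformly random affine equations over $\mathbb F_2$ on the bits that $v$ sees. A given assignment is valid with probability $p_0=2^{-\beta(V)-k(E)}$. Two assignments are both valid with probability $p_0^2\,2^{t(S)}$, where $S$ is the set of vertices at which all their bits agree. Writing $E(S)$ for the edges inside $S$, we have
$$
t(S)=\sum_{v\in S}t_v=\beta(S)+k(E(S))+\tfrac12k(\partial S).
$$

For a fixed source word $x$, define
$$
W=\frac{2^{-k(E)}}{p_0}\sum_{z\in\mathcal T}\ \sum_{s\in\{0,1\}^{k(E)}}q(z)\,\mathbf 1\{(x\oplus z,s)\text{ is valid}\}.
$$
Then $\mathbb EW\ge1/2$. A pair drawn from $q\times\text{uniform}$ agrees with $(z,s)$ at every vertex of $S$ with probability $q(z_S)2^{-k(E(S))-k(\partial S)}$. Hence
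$$
\mathbb EW^2\le\sum_{z\in\mathcal T}q(z)\sum_{S\subseteq V}2^{-\zeta(S)-k(\partial S)/2}\le2^{C\sqrt n}\cdot2\prod_e\big(1+2^{-k_e/4}\big).
$$
The second inequality uses (7) and the fact that $\partial S$ determines $S$ up to complementation. By (a), the product is bounded. Therefore
$$
\mathbb P(W>0)\ge\frac{(\mathbb EW)^2}{\mathbb EW^2}\ge\eta:=2^{-C\sqrt n}.
$$

Thus the expected fraction of source words within distance $nD+C\sqrt n$ of the code is at least $\eta$. Also $\mathbb E|\mathcal C|\le2^{n-\beta(V)}$. By Markov's inequality, some choice of equations has $|\mathcal C|\le(2/\eta)2^{n-\beta(V)}$ and covers a fraction at least $\eta/2$ in this sense. Its rate is at most $1-h(D)+Cn^{-1/2}$.

The bounded differences inequality gives
$$
\mathbb P\big(d(X,\mathcal C)\le\mathbb E\,d(X,\mathcal C)-a\big)\le e^{-2a^2/n}\qquad(a>0).
$$
It follows that $\mathbb E\,d(X,\mathcal C)\le nD+Cn^{3/4}$. Removing the constant terms from the equations translates the code, which changes neither its size nor its distortion. ∎

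To verify condition (b) we use one published result. Let $\partial_{\mathbb Z^2}S$ denote the edge boundary of $S$ in $\mathbb Z^2$.

**Theorem (Ding and Wirth [17]; see also [15], [16]).** Let $(G_v)_{v\in\mathbb Z^2}$ be independent standard Gaussian variables. There is an absolute constant $C$ such that, for $L\ge3$,
$$
\mathbb E\max_S\frac{\sum_{v\in S}G_v}{|\partial_{\mathbb Z^2}S|}\le C\log^{3/4}L .
$$
Here $S$ ranges over the connected subsets of $[-L,L]^2\cap\mathbb Z^2$ that contain the origin and have connected complement in $\mathbb Z^2$.

For an array $\Xi$ indexed by $[L]^2$, define the norm
$$
\|\Xi\|_*=\max_{\emptyset\ne S\subseteq[L]^2}\frac{|\sum_{v\in S}\Xi_v|}{|\partial_{\mathbb Z^2}S|}.
$$

**Lemma 7.** Suppose that the entries of $\Xi$ are independent, each a sum of $m$ independent copies of $\zeta_i$. There is a constant $C_2$ such that, for $L\ge3$ and $t\ge\log^{3/4}L$,
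$$
\mathbb P\big(\|\Xi\|_*>C_2t\sqrt m\big)\le e^{-t^2}.
$$

*Proof.* Split a set into components, and write each component as its filled-in version minus its holes. This expresses its indicator as a signed sum of indicators of connected sets with connected complements, whose boundaries partition the original boundary. So only such sets are needed in the definition of $\|\cdot\|_*$.

The maximum in the quoted theorem is a 1-Lipschitz function of the Gaussian variables, because $|S|\le|\partial_{\mathbb Z^2}S|^2$. We apply Gaussian concentration and take a union bound over the origin and the sign. For a standard Gaussian array $\mathbf G$, this gives
$$
\mathbb P\big(\|\mathbf G\|_*>C\log^{3/4}L+a\big)\le2L^2e^{-a^2/2}.
$$
Since $2L^2\le e^{3t^2}$, integration yields $\mathbb E(\|\mathbf G\|_*-(C+3)t)_+\le e^{-t^2}$.

Let $B$ bound $|\zeta_i|$. The expectation of a convex function does not decrease when $\zeta_i$ is replaced by $B$ times a fair sign. By Jensen's inequality, it does not decrease when that variable is replaced in turn by $B'=B\sqrt{\pi/2}$ times a standard Gaussian. Replacing the summands one at a time, we obtain
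$$
\mathbb E\Big(\frac{\|\Xi\|_*}{B'\sqrt m}-(C+3)t\Big)_+\le e^{-t^2}.
$$
Since $t\ge1$, Markov's inequality completes the proof. ∎

### B. Proof of Theorem 1(b)

Given $L$ and $m$, we define rooted graphs recursively. The graph $G_0$ is a single vertex carrying $m$ code bits. To form $G_{j+1}$:

1. Take $L^2$ copies of $G_j$ and place their roots at the sites of $[L]^2$.
2. Join neighboring sites.
3. Attach the $4L$ edges of $\mathbb Z^2$ that leave $[L]^2$ to a new root.

We call the new edges a *grid of level $j$*. Each grid together with its root is planar, and the grids are glued at cut vertices, so every $G_j$ is planar. The construction is related to Leighton's tree of meshes [22].

For an integer $J\ge2$, take $G=G_J$ with root $o$ and
$$
L=2^{J^2},\qquad m=J^3,\qquad n=mL^{2J}=J^3\,2^{2J^3}.
$$
Give the edges of level $j$ the width $k_j=2KJ^3L^j$, where $K\ge\max\{6,4C_2\}$ is a fixed integer. There are at most $8\cdot2^{2J^3}$ edges, each with $k_e/4\ge3J^3$. Thus condition (a) of Lemma 6 holds.

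For a site $v$ of a grid of level $j$, let $\Xi_v$ be the sum of $\zeta_i$ over the $mL^{2j}$ code bits in the copy of $G_j$ rooted at $v$. Apply Lemma 7 with $t=2J^{3/2}$ to each of the at most $2^{2J^3}$ grids. With probability at least $3/4$, every grid of every level $j$ satisfies
$$
\|\Xi\|_*\le2C_2J^3L^j\le k_j/4 .
$$

Let $S\not\ni o$, and write $o_\Lambda$ for the root of a grid $\Lambda$. Telescoping along the successive roots above each code bit gives
$$
\zeta(S)=\sum_{\Lambda}\ \sum_{v\text{ a site of }\Lambda}\Xi_v\big(\mathbf 1_S(v)-\mathbf 1_S(o_\Lambda)\big).
$$
Up to sign, the inner sum is the sum of $\Xi_v$ over the sites that the cut separates from $o_\Lambda$. The boundary in $\mathbb Z^2$ of this set of sites consists exactly of the edges of $\Lambda$ in $\partial S$. Hence $|\zeta(S)|\le k(\partial S)/4$, and condition (b) holds. Lemma 6 provides a linear realization of a $C2^{-J^3/2}$-good source code.

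It remains to reduce the degrees. A vertex that sees $w$ bits imposes at most $w$ independent parity checks. Replace it by a $w\times w$ crossbar. Each column carries one of the bits, and each row accumulates one parity, starting and ending at zero.

Every crosspoint is a linear constraint with at most four edges. A code bit is attached at the top of its column. The hidden bits enter the tops of their columns in the order given by the planar embedding, so planarity is preserved.

There are $L^{2(J-j)}$ roots of copies of $G_j$, and each sees at most $CJ^3L^j$ bits. The final number of vertices is therefore at most
$$
\sum_{j=0}^JL^{2(J-j)}\,(CJ^3L^j)^2\le CJ^7L^{2J}=CJ^4n .
$$
The least $J$ for which the gap is at most $\epsilon$ satisfies $J^3\le C\log(1/\epsilon)$. This proves the claim. ∎

### C. Proof of Theorem 2(b)

Use the single grid $G_1$, with
$$
L=2^J,\qquad m=J,\qquad n=J4^J,
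$$
and give every edge the width $k=2\lceil KJ^{5/4}\rceil$. If $K$ is a large constant, condition (a) of Lemma 6 holds, and condition (b) follows from Lemma 7 with $t=2J^{3/4}$. We obtain a linear $C2^{-J/2}$-good source code.

In a grid realization, wires may bend and cross at vertices. So $w$ wires can be connected to a crossbar in any order using $O(w)$ additional rows and columns. Each site of $G_1$ therefore fits in a cell of side $O(k)$. The root and its $4Lk$ wires fit in a margin of width $O(Lk)$.

The total area is $O(L^2k^2)=O(nJ^{3/2})$. Taking $J=\Theta(\log(1/\epsilon))$ proves the claim. ∎

### D. Proof of Corollary 1

Replacing $\epsilon$ by a fixed power of $\epsilon$ changes our bounds only by constant factors. It therefore suffices to convert each kind of code into the other on the same graph, with such a loss.

We use Marton's inequality [23] in the following form. A law $\nu'$ on $\{0,1\}^n$ can be coupled with a product law $\nu$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\nu'\|\nu)}$.

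*From channel codes to source codes.* Send a uniform codeword $\tilde Y$ of an $\epsilon$-good channel code, and let $\tilde X$ be the output. Fano's inequality gives $H(\tilde Y\mid\tilde X)\le nh(\epsilon)$. Moreover,
$$
H(\tilde X)=\log|\mathcal C|+nh(D)-H(\tilde Y\mid\tilde X).
$$
It follows that the rate is at most $1-h(D)+h(\epsilon)$, and that $n-H(\tilde X)\le n(\epsilon+h(\epsilon))$. By Marton's inequality, a uniform word has expected distance at most $nD+n\sqrt{\epsilon+h(\epsilon)}$ from $\mathcal C$. So $\mathcal C$ is an $\epsilon^{1/3}$-good source code.

*From linear source codes to channel codes.* Let $\mathcal C$ be a linear $\epsilon$-good source code, and write $[z]$ for the coset of $z$. The quantization error $Z$ of Section II has a uniform coset.

By Lemma 1 and Marton's inequality, $Z$ can be coupled with $Z'\sim q$ at expected distance at most $Cn\sqrt\epsilon$. Then $H(Z\oplus Z')\le n\epsilon^{1/3}$, and so
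$$
nh(D)\ge H([Z'])\ge n-\log|\mathcal C|-n\epsilon^{1/3}.
$$
Thus the rate is at least $1-h(D)-\epsilon^{1/3}$, and $H(Z'\mid[Z'])\le2n\epsilon^{1/3}$.

Expand this conditional entropy by the chain rule in a uniformly random order. The expected terms are nonincreasing. Hence there is a set $F$ of $\lfloor\epsilon^{1/6}n\rfloor$ coordinates such that
$$
\sum_iH(Z'_i\mid[Z'],Z'_F)\le2n\epsilon^{1/6}.
$$

Constrain the code bits in $F$ to be zero. This leaves the graph unchanged and lowers the rate by at most $\epsilon^{1/6}$. When the channel noise is $Z'$, the receiver learns both $[Z']$ and $Z'_F$. The optimal error probability for a bit is at most half its conditional entropy. The new code is therefore a $2\epsilon^{1/6}$-good channel code. ∎

## IV. Discussion

With unrestricted wiring, compound codes reach the binary Shannon limits with a bounded number of nodes per bit [2], [5]. We have shown that the corresponding number has order $\log^{4/3}(1/\epsilon)$ for bounded-degree planar graphs and $\log^{3/2}(1/\epsilon)$ for square grids. In both cases, nonlinear constraints improve on parity checks by at most a constant factor.

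Like the bounds in [2], our results concern the size of the graph under optimal encoding and decoding. We do not give an efficient algorithm for the codes of Section III, and it is open whether planar graphs of the same size admit one. It also remains to find the corresponding laws for general memoryless sources, for lattices of higher dimension, and for the nested codes used in the Wyner–Ziv and Gelfand–Pinsker problems.
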